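# Using Roots of Unity to Determine the Number of Random Tests for Program Segments

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many random tests are needed to show that a program segment with real constants is approximately correct. Romanik and Vitter bounded this number from above using a variant of the Vapnik-Chervonenkis dimension. That dimension gives no lower bound, because it concerns the signs of outputs, while a faulty program passes a test only by producing exactly the right value. For straight line programs with $n$ lines, error bound $\epsilon$ and confidence $1-\delta$, we show that the number of tests is $\Theta((n^2+\log(1/\delta))/\epsilon)$. We also find tight bounds for nested and sequential if-then-else statements, and for loops whose length is at least a constant times the logarithm of the number of iterations. The main tool stores $s^2$ bits in $s$ roots of unity and recovers any one of them exactly with $O(s)$ additions and multiplications. It also shows that every Boolean function of $v$ variables is computed exactly by a real arithmetic circuit of size $O(2^{v/2})$, which is optimal.

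## 1 Introduction

In random testing, a program is run on inputs drawn from its operational distribution, and its outputs are compared with a specification. Romanik and Vitter [RV96] used this procedure to compare program constructs. Given a class of programs with a common syntax, they asked for enough tests that, with probability $1-\delta$, every program in the class that passes has error at most $\epsilon$. They bounded this number through the VCP-dimension, the size of the largest set of inputs on which the class produces all sign patterns. For straight line programs with $n$ lines and fixed $\epsilon,\delta$, their bound is $O(n^2\log n)$.

We ask whether so many tests are really needed. There is good reason to doubt it. A program with $n$ lines has $O(n)$ constants, and each test that it passes imposes an equation on them. To pass $n^2$ tests, a faulty program must solve a heavily overdetermined system, and such a program must exist for a substantial fraction of all samples.

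We show that these programs do exist when constants and inputs are real numbers. For each class in Table 1 the number of tests is
$$\Theta\left(\frac{A+B\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\right).$$

**Table 1: Number of Random Tests**

| Program class | $A$ | $B$ |
|---|---|---|
| $n$ lines of straight line code | $n^2$ | $0$ |
| $n$ nested if-then-else statements, $k$ lines per branch | $nk^2$ | $n$ |
| $n$ sequential if-then-else statements, $k$ lines per branch | $n^2k^2$ | $n$ |
| for loop with $k$ lines and $n$ iterations | $nk^2$ | $0$ |
| the same loop with an embedded if-then-else statement | $nk^2$ | $k$ |

The last two rows assume $k\ge C\log(n+1)$ for a constant $C$. The factor $\log(1/\epsilon)$, present in the general bound of [RV96], turns out to be caused by branching alone.

Real constants are the setting of Goldberg and Jerrum [GJ95], from which the upper bounds of [RV96] are derived, but the programs of [RV96] have rational constants. All our upper bounds, and the whole last row, hold in the rational setting. The other lower bounds hold there if tests allow any positive tolerance, however small. For rational straight line programs with exact tests we prove a lower bound of order $n\log n$ and do not close the gap.

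The closest earlier work is on computing Boolean functions with real gates. Turán and Vatan [TV97], following Gashkov [Gas80], showed that the hardest function of $v$ variables needs $\Theta(2^{v/2})$ gates in two models. In one, an arithmetic circuit need only give the correct sign. In the other, the value must be exact, but piecewise linear gates are allowed. Related constructions appear for neural networks [KS98, VYS22]. They extract the digits of a real number either approximately or with a gate that is not a polynomial, so they do not produce straight line programs that pass exact tests. For exact computation with $+,-,*$ we know of no earlier bound below the $O(2^v/v)$ inherited from Boolean circuits [Lup58]. We improve this to $O(2^{v/2})$.

Our construction replaces digits by residues. Plaisted [Pla84] encoded truth assignments as roots of unity to prove NP-hardness results, and Perrucci and Sabia [PS07] gave a real version using Chebyshev polynomials. We isolate a residue as in the discrete logarithm algorithm of Pohlig and Hellman [PH78]. What we add is an exact table lookup, without branches, whose length is linear in the number of bits stored in one constant.

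## 2 Measuring the Number of Tests

Constants and inputs are real unless we say otherwise, and $\log$ has base 2. Throughout, $0<\epsilon\le 1/8$ and $0<\delta\le 1/4$. All implied constants are absolute.

**Definition.** The class $P_n$ consists of the programs
$$y_1=a_1\circ_1b_1;\ \ldots;\ y_n=a_n\circ_nb_n;\ \text{output}(y_n),$$
where $\circ_i\in\{+,-,*\}$ and each operand is the input $x$, a constant, or an earlier $y_j$. The *skeleton* of a program is obtained by replacing each occurrence of a constant by a separate parameter.

The class $P_n$ has at most $(3(n+1)^2)^n$ skeletons. Each has at most $2n$ parameters and computes a polynomial of degree at most $2^n$ in $x$ and the parameters.

**Definition.** Let $M$ be a Borel probability measure on the inputs. The *error* of a program $q$ with respect to a specification $p$ is $\int\min\{1,|q-p|\}\,dM$. For a class $P$, let $m(P,\epsilon,\delta)$ be the least $m$ such that the following holds for every $M$ and every $p\in P$. If $m$ inputs are drawn independently from $M$, then with probability at least $1-\delta$ every $q\in P$ that equals $p$ on these inputs has error at most $\epsilon$.

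This is the quantity bounded in [RV96, Corollary 3.1], with maximum loss 1. The error is at most $M\{x: q(x)\ne p(x)\}$.

For comparison we first consider tests that are chosen rather than drawn. The *testing complexity* [RV96] of $P$ is the least number of rational inputs, chosen for a given $p\in P$, that always suffices to distinguish $p$ from every other function in $P$. Classical arguments determine it.

**Proposition 2.1** *The testing complexity of $P_n$ is $2n/3+O(1)$.*

*Proof.* We count parameters as Motzkin and Belaga did (see [Knu97, Section 4.6.4]). Suppose a program has $n_*$ multiplications and $n_+$ other lines. Each value is a constant plus an integer combination, fixed by the skeleton, of $x$ and earlier products. The constants in the factors and in the output give $2n_*+1$ parameters.

Alternatively, write each value as a constant times a reduced value. The reduced values of $x$ and of a constant are $x$ and 1. Reduced values multiply, and $cu\pm c'u'$ has reduced value $u+c''u'$ if $c\neq0$ and $u'$ otherwise. This gives $n_++1$ parameters. Hence $P_n$ is covered by finitely many polynomial families, each with at most $2n/3+1$ parameters.

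In each family consider the complex parameter vectors that pass the tests chosen so far. Call an irreducible component of this set *live* if it contains a vector whose polynomial is not $p$. Pick one such vector in each live component, and test at a rational point where all their polynomials differ from $p$. The largest dimension of a live component drops, so none remains after $2n/3+2$ tests.

Conversely, every real polynomial of degree $j$ can be evaluated with $j/2+O(1)$ multiplications and $j+O(1)$ additions [Knu97, Section 4.6.4, Theorem E]. So any $2n/3-O(1)$ points are zeros of a nonzero polynomial in $P_n$, and they do not suffice for $p=0$. □

The next example shows why lower bounds on VCP-dimension cannot answer our question.

**Example 2.1** Let $q_j$, for $j=1,2,\ldots$, take only the values $j$ and $-j$, and choose the signs so that every pattern on every finite set of integers occurs. This class has infinite VCP-dimension, but any single test identifies its members.

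## 3 General Bounds for Random Testing

### 3.1 Lower Bounds

**Definition.** A class $P$ *zero-shatters* a finite set $X$ if for every $Z\subseteq X$ some $q\in P$ satisfies $q=0$ on $Z$ and $q\ge1$ on $X-Z$.

In the next two lemmas $P$ contains the zero function, which serves as the specification. The first uses the distribution of [EHKV89].

**Lemma 3.1** *If $P$ zero-shatters a set of $N\ge2$ points, then $m(P,\epsilon,\delta)=\Omega((N+\log(1/\delta))/\epsilon)$.*

*Proof.* Give one point mass $1-4\epsilon$ and divide the remaining mass equally among the other points, which we call light. Suppose $m\le (N-1)/(16\epsilon)$. By Markov's inequality, with probability at least $1/2$ at most half of the light points are drawn. The program that vanishes on just the drawn points then has error at least $2\epsilon$.

Also, with probability $(1-4\epsilon)^m\ge e^{-8\epsilon m}$ no light point is drawn. So we need $m\ge\ln(1/\delta)/(8\epsilon)$. □

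**Lemma 3.2** *If $P$ contains the indicator function of every set of $B\ge1$ integers, then $m(P,\epsilon,\delta)\ge\frac{B}{8\epsilon}\ln\frac1{32\epsilon}$.*

*Proof.* Assume $\epsilon<1/32$, and let $M$ be uniform on $N=\lfloor B/(2\epsilon)\rfloor\ge B/(4\epsilon)$ integers. If $m$ is below the stated bound, the number of points not drawn has mean
$$\mu=N(1-1/N)^m\ge Ne^{-2m/N}\ge8B.$$
Its variance is at most $\mu$, since the events of missing two given points are negatively correlated. By Chebyshev's inequality, at least $B$ points are missed with probability at least $1/2$. The indicator function of $B$ missed points passes all tests and has error $B/N\ge2\epsilon$. □

### 3.2 An Upper Bound

Heintz and Schnorr [HS80] used Bézout's inequality to analyze tests drawn from a large grid. We use it for an arbitrary distribution, in the following form [Hei83]. Let $W\subseteq\mathbb C^d$ be an irreducible variety, and let $g$ be a polynomial of degree at most $D$ that does not vanish identically on $W$. Then the components of $W\cap\{g=0\}$ have dimension less than $\dim W$, and their degrees sum to at most $D\deg W$.

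**Definition.** For $D\geq1$, a *$(d,D)$-template* is a function $F(\theta,x)$ that is a polynomial of degree at most $D$ in $\theta\in\mathbb C^d$, with coefficients that are Borel functions of $x$. A vector $\theta$ is *$\epsilon$-bad* if $M\{x:F(\theta,x)\ne0\}>\epsilon$. It *survives* a sample if $F(\theta,x)=0$ at every sample point.

**Lemma 3.3** *For a $(d,D)$-template, the probability that some $\epsilon$-bad vector survives $m$ random inputs is at most $(2D)^d(1-\epsilon/2)^m$.*

*Proof.* For an irreducible variety $W$, let $\pi_m(W)$ be the probability that some bad vector in $W$ survives. This event is a projection of a Borel set, so it is measurable for the completed product measure. Put $\Phi(W)=(2D)^{\dim W}\deg W$. We show by induction on $m$ that
$$\pi_m(W)\le\Phi(W)(1-\epsilon/2)^m .$$

This is clear if $m=0$ or if $W$ has no bad vector. Otherwise fix a bad $\theta_0\in W$ and condition on the first input $x$. The conditional probability is always at most $\Phi(W)(1-\epsilon/2)^{m-1}$.

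With probability greater than $\epsilon$ we have $F(\theta_0,x)\ne0$. In that case the components $W_j$ of $W\cap\{F(\cdot,x)=0\}$ satisfy $\sum_j\Phi(W_j)\le\Phi(W)/2$, so the conditional probability is at most half of the previous bound. Averaging over $x$ completes the induction. Now take $W=\mathbb C^d$. □

**Corollary 3.1** *Given $\Sigma$ templates with the same $d$ and $D$, suppose that*
$$m\ge\frac2\epsilon\left(d\ln(2D)+\ln\Sigma+\ln\frac1\delta\right).$$
*Then with probability at least $1-\delta$ no $\epsilon$-bad vector of any of them survives.*

## 4 Testing Straight Line Code

It is convenient to write programs with complex constants and, at times, with division.

**Lemma 4.1** *Suppose a program with $n$ lines uses complex constants and division, and never divides by zero on a finite set $X$. Then some program in $P_{O(n)}$ has the same zeros in $X$ and is at least 1 on the rest of $X$. If the original constants are rational, so are the new ones.*

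*Proof.* Represent each value by a numerator and a nonzero denominator, and each of these by its real and imaginary parts. Output the squared modulus of the last numerator times a large integer. □

If there is no division and the output is real, then separating real and imaginary parts preserves the output exactly.

The *indicator vector* of $a\in\{0,\ldots,s-1\}$ has a 1 in position $a$ and 0 elsewhere. We use three subroutines.

1. *Selection.* For $b\in\{0,1\}$, the expression $u+b(u'-u)$ selects $u$ or $u'$.
2. *Products with one factor omitted.* Given $u_0,\ldots,u_{s-1}$, all the products $\prod_{a'\ne a}u_{a'}$ can be formed from prefix and suffix products in $O(s)$ lines. So if a value is known to be one of $s$ given constants, the Lagrange polynomials give the indicator vector of its index in $O(s)$ lines.
3. *Binary digits.* Given the indicator vector of $a<2^w$, form its sums over all dyadic blocks. Digit $t$ of $a$ is the sum over every second block of length $2^t$. All digits together take $O(2^w)$ lines.

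### 4.1 Storing a Table in Roots of Unity

Write $\mathbf e(t)=\exp(2\pi\sqrt{-1}\,t)$.

**Theorem 4.1** *For every $s\ge2$ and every $f:\{0,\ldots,s-1\}^2\to\{0,1\}$, there is a straight line program with $O(s)$ lines, real algebraic constants and no division that outputs exactly $f(i,j)$ when its inputs are the indicator vectors of $i$ and $j$.*

*Proof.* Let $w=\lceil\log s\rceil$ and $h=\lceil s/w\rceil$. Let $r_0<\cdots<r_{h-1}$ be the first $h$ primes above $2^w$, and let $R$ be their product. Chebyshev's estimates for the number of primes give $r_{h-1}=O(s)$.

Extend $f$ by zeros and cut row $i$ into the words
$$c_{il}=\sum_{t=0}^{w-1}f(i,lw+t)\,2^t\qquad(0\le l<h).$$
By the Chinese remainder theorem there is an integer $C_i$ with $C_i\equiv c_{il}\pmod{r_l}$ for all $l$. We store row $i$ as the constant $z_i=\mathbf e(C_i/R)$. Then
$$z_i^{R/r_l}=\mathbf e(1/r_l)^{c_{il}}.$$
Let the input be $(i,j)$, with $j=lw+t$ and $0\le t<w$. The program has four parts.

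*Selecting the constants.* By adding entries of the indicator vector of $j$, obtain the indicator vectors of $l$ and $t$. Call the first $(u_0,\ldots,u_{h-1})$. Inner products with constant vectors give $z=z_i$, $\zeta=\mathbf e(1/r_l)$ and $1/r_l$. This takes $O(s)$ lines.

*Isolating a word.* For $l'=0,\ldots,h-1$ in turn, perform
$$z\leftarrow z^{r_{l'}}+u_{l'}\,(z-z^{r_{l'}}).$$
Every exponent except $r_l$ is applied, so at the end $z=\zeta^c$, where $c=c_{il}$. With repeated squaring this takes $O(h\log s)=O(s)$ lines.

*Reading the word.* For $0\le a<r_{h-1}$, let $\gamma_a$ be the sum of the $u_{l'}$ with $r_{l'}>a$. This is a suffix sum of $u$, and it equals 1 if $a<r_l$ and 0 otherwise. Compute
$$\phi_a=1+\gamma_a(z-\zeta^a-1),\qquad \chi_a=\frac1{r_l}\cdot z\prod_{a'\ne a}\phi_{a'} .$$
By subroutine 2 this takes $O(s)$ lines in all. Since $\phi_c=0$, we have $\chi_a=0$ for $a\ne c$. For $a=c$ the product is
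$$\prod_{a'<r_l,\ a'\ne c}(z-\zeta^{a'})=r_lz^{r_l-1},$$
the derivative of $y^{r_l}-1$ at its root $z$. Hence $\chi_c=z^{r_l}=1$, and $\chi$ is the indicator vector of $c$.

*Reading the bit.* Subroutine 3 gives the digits of $c$. Their inner product with the indicator vector of $t$ is $f(i,j)$.

Finally, separate real and imaginary parts. □

### 4.2 Number of Tests for Straight Line Code

A program in $P_n$ has one input, so we must pack an address into one number. We allow three coordinates for use in Section 6.

**Lemma 4.2** *For $S\ge2$ there are points $x(a_1,a_2,a_3)\in[-2,2]$, indexed by integers $0\le a_\nu<S$, and angles $\varphi_1,\varphi_2,\varphi_3$ with the following properties. For each $\nu$ the numbers $2\cos a\varphi_\nu$, $0\le a<S$, are distinct. A program with $O(\log S)$ lines computes the three numbers $2\cos a_\nu\varphi_\nu$ from $x(a_1,a_2,a_3)$.*

*Proof.* By Bertrand's postulate there are distinct primes $r_1,r_2,r_3$ between $2S$ and $16S$. Put
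$$x(a_1,a_2,a_3)=2\cos\Big(2\pi\sum_\nu a_\nu/r_\nu\Big),\qquad d_\nu=\frac{r_1r_2r_3}{r_\nu},\qquad\varphi_\nu=\frac{2\pi d_\nu}{r_\nu}.$$
If $x=2\cos\psi$, the trace of the $d$th power of $\begin{pmatrix}x&-1\\1&0\end{pmatrix}$ is $2\cos d\psi$. For $d=d_\nu$ this equals $2\cos a_\nu\varphi_\nu$, and repeated squaring computes it in $O(\log S)$ lines. If $\cos a\varphi_\nu=\cos a'\varphi_\nu$, then $r_\nu$ divides $a-a'$ or $a+a'$, which forces $a=a'$. □

**Theorem 4.2** *For all sufficiently large $n$, the class $P_n$ zero-shatters a set of $\Omega(n^2)$ points in $[-2,2]$, and*
$$m(P_n,\epsilon,\delta)=\Theta\left(\frac{n^2+\log(1/\delta)}{\epsilon}\right).$$

*Proof.* Take the $s^2$ distinct points $x(i,j,0)$ of Lemma 4.2, with $S=s$. That lemma and subroutine 2 give the indicator vectors of $i$ and $j$ in $O(s)$ lines. By Theorem 4.1, every function from these points to $\{0,1\}$ is therefore computed in $O(s)$ lines. Choose $s$ to be a small multiple of $n$ and apply Lemma 3.1.

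For the upper bound, each skeleton $q_\theta$ gives a $(2n,2^n)$-template $q_\theta(x)-p(x)$. A program with error greater than $\epsilon$ that passes the tests gives a surviving $\epsilon$-bad vector. Apply Corollary 3.1 with $\ln\Sigma=O(n\log n)$. □

**Corollary 4.1** *Every function $\{0,1\}^v\to\{0,1\}$ is computed exactly by a straight line program with real constants and $O(2^{v/2})$ lines. Some such function requires $\Omega(2^{v/2})$ lines.*

*Proof.* Split the variables into two halves. Build the indicator vector of each half one variable at a time, in $O(2^{v/2})$ lines, and apply Theorem 4.1.

The lower bound is known [TV97]. It also follows from Lemma 3.1 and Corollary 3.1, whose proofs apply to vector inputs. If $n$ lines always suffice, they give $2^v=O(n^2+n\log(n+v))$. □

### 4.3 Integer Inputs and Rational Constants

The special inputs of Lemma 4.2 save only logarithmic factors.

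**Theorem 4.3** *For large $n$, the class $P_n$ zero-shatters $\{0,\ldots,N-1\}$ for some $N=\Omega(n^2/\log^2n)$. With rational constants it does so for some $N=\Omega(n\log n)$.*

*Proof.* Let $N=s^2$ with $s$ a power of two. We locate $x$ by baby steps and giant steps, shifting evaluation points by a convolution as in [BGS07]. Put $g(y)=y(y-1)\cdots(y-s+1)$ and $G_i=g(x-is)$ for $0\le i<s$. If $\ell_0,\ldots,\ell_s$ are the Lagrange polynomials for the nodes $0,s,\ldots,s^2$, then
$$G_i=\sum_{a=0}^s g((a-i)s)\,\ell_a(x).$$
The values $\ell_a(x)$ take $O(s)$ lines. The $G_i$ then come from one convolution with a constant sequence, which takes $O(s\log s)$ lines by the fast Fourier transform.

For $x\in\{0,\ldots,N-1\}$, the value $G_i$ vanishes exactly when $i=\lfloor x/s\rfloor$. Put $H_i=\prod_{i'\ne i}G_{i'}$. The quotients $H_i/\sum_{i'}H_{i'}$ form the indicator vector of $\lfloor x/s\rfloor$. In $O(s)$ more lines we get $x-s\lfloor x/s\rfloor$ and its indicator vector. Theorem 4.1 and Lemma 4.1 now zero-shatter the set with $O(\sqrt N\log N)$ lines.

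With rational constants, perform the convolution by Karatsuba's method in $O(s^{1.59})$ lines, and obtain the binary digits of $x$ by subroutine 3. Every Boolean function of $\log N$ variables has a circuit of $O(N/\log N)$ AND and NOT gates [Lup58], and each gate is one line. Apply Lemma 4.1 again. □

Thus, on a domain of about $n^2/\log^2n$ consecutive integers, a program can pass any given collection of tests for the zero function and fail on every other input in the domain.

For rational constants and fixed $\epsilon,\delta$, the number of exact random tests lies between $\Omega(n\log n)$ and $O(n^2)$. Suppose instead that a test accepts discrepancies smaller than some $\eta\in(0,1/2)$. By continuity, the points and the finitely many programs in Theorem 4.2 can be made rational while changing each value by less than $\eta$. The proof of Lemma 3.1 then gives the full quadratic lower bound, with a constant independent of $\eta$.

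## 5 Testing Nested and Sequential If-Then-Else Statements

**Definition.** ([RV96]) Programs in the following classes have $n$ if-then-else statements, whose conditions apply one of $=,\ne,<,>,\le,\ge$ to operands that are $x$ or constants. In $P^{n,k}_{\text{nest-if}}$, each statement after the first is the then-clause of the previous one, and the other $n+1$ clauses are programs in $P_k$. In $P^{n,k}_{\text{seq-if}}$, the statements follow one another. Both clauses of a statement assign the next $k$ variables and may read all earlier ones, and the output is $y_{nk}$.

**Theorem 5.1** *For all $n\ge1$ and all sufficiently large $k$,*
$$m(P^{n,k}_{\text{nest-if}},\epsilon,\delta)=\Theta\left(\frac{nk^2+n\log(1/\epsilon)+\log(1/\delta)}\epsilon\right),$$
$$m(P^{n,k}_{\text{seq-if}},\epsilon,\delta)=\Theta\left(\frac{n^2k^2+n\log(1/\epsilon)+\log(1/\delta)}\epsilon\right).$$

*Proof.* We first prove the lower bounds. Let $X\subset[-2,2]$ be the set that Theorem 4.2 gives for $P_{k-1}$. Nested conditions can send the translates $X+5j$, $0\le j\le n$, to different clauses, and the first line of each clause can undo the translation. So the nested class zero-shatters $\Omega(nk^2)$ points. The sequential class contains $P_{nk}$, so it zero-shatters $\Omega(n^2k^2)$ points.

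Using conditions $x\ne c$, both classes compute the indicator function of any $n$ integers. Now apply Lemmas 3.1 and 3.2. When $\epsilon\ge2^{-10}$, Lemma 3.1 alone suffices.

For the upper bounds, put $K=\lceil2n/\epsilon\rceil$ and
$$t_j=\min\{t:M((-\infty,t])\ge j/K\}\qquad(0<j<K).$$
These points and the open intervals they determine partition the line into at most $5n/\epsilon$ *cells*. Each open cell has measure at most $\epsilon/(2n)$.

Given a program $q$, mark the cells containing a constant with which $q$ compares $x$. At most $n$ cells are marked, so there are at most $(5e/\epsilon)^n$ markings. Discard the marked open cells, whose total measure is at most $\epsilon/2$. What remains consists of at most $2n+1$ *pieces*, namely the marked points and the maximal runs of unmarked cells. On each piece $q$ follows a single path.

Form the template that is zero on the discarded cells and equals $q_\theta(x)-p(x)$ on each piece, where $q_\theta$ is the skeleton of the code executed there. If $q$ passes the tests and has error greater than $\epsilon$, its constants form a surviving $(\epsilon/2)$-bad vector. It remains to count templates.

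For the nested class, give each piece its own skeleton and parameters. Then $d=O(nk)$, $D=2^k$ and $\ln\Sigma=O(n\log(1/\epsilon)+nk\log k)$.

For the sequential class, choose one skeleton for all the clauses and one of $2^n$ paths for each piece. Then $d=O(nk)$, $D=2^{nk}$ and $\ln\Sigma=O(n\log(1/\epsilon)+nk\log(nk)+n^2)$. Corollary 3.1 gives both bounds. □

Romanik and Vitter concluded from VCP-dimension that sequential statements are harder to test than nested ones. Theorem 5.1 confirms this for the number of tests itself. For fixed $\epsilon$ and $\delta$, the ratio is $\Theta(n)$.

## 6 Testing Bounded For Loops

**Definition.** ([RV96]) A program in $P^{n,k}_{\text{for}}$ has variables $y_1,\ldots,y_k$. All start at 0, except that one may be initialized to $x$ or a constant. A loop with constant integer limits is executed at most $n$ times, and then $y_k$ is output. The body assigns $y_1,\ldots,y_k$ in order, each by one operation $+,-,*$ on constants, $x$, the loop index, or any of the variables.

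### 6.1 Loops without Branches

A loop runs long enough to read a constant holding about $nk$ bits, but its text is too short to list the primes used in Theorem 4.1. We replace them by consecutive integers, which a counter can generate. The next lemma uses an argument of Erdős (see [ES75]).

**Lemma 6.1** *For large $h$, at least half of the integers $h^3+l$, $0\le l<h$, have a prime factor greater than $h$.*

*Proof.* For each prime $r\le h$, delete one of these integers, say $h^3+l$, that is divisible by the highest power of $r$. Any power of $r$ dividing another term $h^3+l'$ divides $l-l'$. So the exponent of $r$ in the product of the remaining terms is at most its exponent in $l!\,(h-1-l)!$, which divides $(h-1)!$.

It follows that the product of the remaining terms with no prime factor above $h$ is less than $h^h$. There are therefore fewer than $h/3$ such terms. Only $o(h)$ terms were deleted. □

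**Theorem 6.1** *There is a constant $C$ such that, for $n\ge1$ and $k\ge C\log(n+1)$, the class $P^{n,k}_{\text{for}}$ zero-shatters a set of $\Omega(nk^2)$ points.*

*Proof.* It suffices to use a body of $O(k)$ lines when $k$ is large and $k\ge\log n$, since we can then divide $k$ by a constant.

We may use registers with arbitrary constant initial values. To do so, store the difference from the initial value at the end of the body, and add the initial value back at the start. The simulation in Lemma 4.1 then applies to the body, so we may also use complex constants and division.

*The table.* Put $S=nk$, and let $h=2^w$ satisfy $S/\log S\le h<2S/\log S$. Call $l<h$ *good* if $h^3+l$ has a prime factor $r_l>h$. This prime divides no other $h^3+l'$ with $0\le l'<h$. Our points are the points $x(i,l,t)$ of Lemma 4.2 with $i<k$, $l$ good and $t<w$. By Lemma 6.1 there are at least $khw/2=\Omega(nk^2)$ of them.

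Given bits $f(i,l,t)$, put $c_{il}=\sum_tf(i,l,t)2^t<h$. Let $R$ be the product of the $r_l$ over good $l$, and let $\omega=\mathbf e(1/R)$. Put $z_i=\omega^{C_i}$, where $C_i\equiv c_{il}\pmod{r_l}$ for every good $l$. For good $l$ the integer
$$E_l=\prod_{0\le j<h,\ j\ne l}(h^3+j)$$
is divisible by $R/r_l$ and not by $r_l$. Hence $\zeta=\omega^{E_l}$ has order $r_l>h$, and $z_i^{E_l}=\zeta^{c_{il}}$.

**Claim 6.1a.** *Suppose that distinct numbers $\xi_0,\ldots,\xi_{h-1}$ are supplied one per step, together with the binary digits of their indices, and that $\xi=\xi_a$ is given. Then the digits of $a$ can be found in $h$ identical steps of $O(w)$ lines, followed by $w$ divisions.*

*Proof.* Start with $V=1$ and $U=U_0=\cdots=U_{w-1}=0$. In step $j$, let $\Delta=\xi-\xi_j$, let $j_\tau$ be digit $\tau$ of $j$, and set simultaneously
$$U\leftarrow\Delta U+V,\qquad U_\tau\leftarrow\Delta U_\tau+j_\tau V,\qquad V\leftarrow\Delta V.$$
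After step $a$ we have $U\ne0$, $U_\tau=a_\tau U$ and $V=0$. Each later step multiplies $U$ and all the $U_\tau$ by the same nonzero number. So at the end $a_\tau=U_\tau/U$. □

*The program.* The body begins with a preamble that depends only on $x$. It computes $2\cos l\varphi_2$, the constant $z_i$ and the indicator vector of $t$. By Lemma 4.2 and subroutine 2 this takes $O(k+\log S)=O(k)$ lines. The rest of the computation has three phases of $h$ steps each.

1. Apply the claim to $\xi=2\cos l\varphi_2$ and $\xi_j=2\cos j\varphi_2$, generated by $\xi_{j+1}=2\cos\varphi_2\cdot\xi_j-\xi_{j-1}$. This gives the digits of $l$.
2. Start with the pair $(z_i,\omega)$. In step $j$, raise both entries to the power $h^3+j$, unless $j=l$. The exponentiation uses squarings and selections controlled by the digits of $j$, and equality with $l$ is tested on the digits. The final pair is $(\zeta^{c_{il}},\zeta)$.
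3. Apply the claim to $\xi=\zeta^{c_{il}}$ and $\xi_j=\zeta^j$. Select digit $t$ of the result, which is $f(i,l,t)$, and keep it in the output register.

A binary counter with $w+2$ digits records the step and the phase, and stops after $3h$ steps. Its Boolean gates are simulated by $uu'$ and $1-u$. Each step computes the updates for all phases and selects those required by the counter. Except in the last step of the relevant phase, a divisor is replaced by 1 through a selection. Once the counter stops, nothing changes.

All steps therefore have the same text, of $O(w)$ lines. Put $\lceil3h/n\rceil$ copies of this text after the preamble. The body has $O(k+w+hw/n)=O(k)$ lines, and $n$ iterations complete the computation. □

**Theorem 6.2** *For $k\ge C\log(n+1)$,*
$$m(P^{n,k}_{\text{for}},\epsilon,\delta)=\Theta\left(\frac{nk^2+\log(1/\delta)}\epsilon\right).$$
*The upper bound holds for all $n,k\ge1$.*

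*Proof.* The lower bound follows from Theorem 6.1 and Lemma 3.1. For the upper bound, fix the skeleton and the number of iterations, and treat the lower limit of the index as one more parameter. This gives templates with $d\le2k+2$, $D=2^{nk}$ and $\ln\Sigma=O(k\log(k+1)+\log n)$. Apply Corollary 3.1. □

### 6.2 Loops with an Embedded Branch

**Definition.** Let $P^{n,k}_{\text{for-if}}$ be the class $P_{\text{for}(n,k),\text{if}(k)}$ of [RV96]. Besides its $k$ lines, the loop body contains one if-then-else statement with $k$ lines in each clause. The condition may compare a computed value with a constant. The output is the last variable of the body.

**Theorem 6.3** *For $k\ge C\log(n+1)$,*
$$m(P^{n,k}_{\text{for-if}},\epsilon,\delta)=\Theta\left(\frac{nk^2+k\log(1/\epsilon)+\log(1/\delta)}\epsilon\right).$$
*The same holds when all constants and inputs are rational.*

*Proof.* Make the points and programs of Theorem 6.1 rational, changing each output by less than $1/2$. End the body with a statement that sets a new output variable to 1 if $y_k>1/2$ and to 0 otherwise. These programs zero-shatter $\Omega(nk^2)$ rational points. By comparing $\prod_{j\le k/2}(x-a_j)$ with 0, the class also computes the indicator function of any $\lfloor k/2\rfloor$ integers. Lemmas 3.1 and 3.2 give the lower bound.

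For the upper bound we use two standard results.

- A list of $s\ge d$ real polynomials of degree at most $D$ in $d$ variables has at most $(8eDs/d)^d$ sign vectors in $\{-,0,+\}^s$. This is a form of Warren's theorem [GJ95].
- Suppose a family of sets induces at most $\Pi$ subsets on any $2m$ points, where $m\ge8/\epsilon$. Then $m$ random points miss some member of measure greater than $\epsilon$ with probability at most $2\Pi\,2^{-\epsilon m/2}$ [BEHW89]. The measurability condition for this result holds as in Lemma 3.3.

Consider the sets $\{x:q(x)\ne p(x)\}$. Fix a skeleton and a number of iterations. For each input and each of the at most $2^n$ sequences of branch outcomes, the compared differences and $q(x)-p(x)$ are polynomials of degree at most $2^{2nk}$ in $O(k)$ parameters. So the subset induced on $2m$ inputs is determined by the signs of at most $2m(n+1)2^n$ such polynomials.

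Summing over skeletons and numbers of iterations gives $\log\Pi=O(nk^2+k\log m)$. Since $\log m=\log(\epsilon m/k)+\log(k/\epsilon)$, a large enough multiple of the stated bound makes $2\Pi\,2^{-\epsilon m/2}\le\delta$. □

## 7 Conclusion

We have found the number of random tests, up to constant factors, for straight line code, if-then-else statements and bounded for loops with real constants. Although about $2n/3$ chosen tests determine a straight line program completely, order $n^2$ random tests can be necessary to show that it is even approximately correct. The reason is that addition and multiplication alone can read a table of quadratic size exactly.

Two cases remain open. One is a loop without branches whose body is much shorter than $\log n$, so that it has no room for a binary counter. The other is exact testing with rational constants when no computed value is compared. Our stored constants range over exponentially many roots of $z^R-1$, a polynomial with a short program. Bürgisser's $L$-conjecture [Bür01] implies that no polynomial with so short a program has that many rational roots. This suggests, but does not prove, that $n\log n$ is the correct order for rational straight line code.
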